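# Fourier Order and the Limits of Variance Profiles for Boltzmann-Weighted Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar slices of lattice configurations define random matrices, whose bulk spectra have recently been computed from a momentum-space variance profile. We ask how much this profile can determine in general. We prove that a finite-range rotor ferromagnet in $d\ge5$, on tori of odd side $L$, orders at low temperature into a discrete Fourier matrix. Its variance profile is that of independent spins at every temperature. Yet, up to an error $O(\sqrt T)$, its spectrum approaches four atoms along prime $L$ and a single atom along another sequence of sizes. Using this phase, we approximate any symmetric law of variance at most one by the spectrum of a translation-invariant, finite-range, anisotropic model in $d=5$ with the same flat profile. The approximation holds at small positive temperature for a positive density of sizes, and no other law can be reached. Finally, for each $k\geq2$ we give a ferromagnet in dimension $2k+3$ whose slice correlations up to order $k$, at fixed distances and large prime-power sizes, are those of independent spins. Its low-temperature spectrum is close to a Kesten–McKay law rather than to the semicircle.

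## I. Introduction

Much of statistical physics rests on the expectation that a few low-order correlation functions summarize an equilibrium state. When a new observable is proposed, it is therefore natural to ask whether it repackages these functions or sees something they miss.

One such observable is the spectrum of a configuration read as a matrix. It was studied for the Ising model in Ref. [1] and for the Edwards–Anderson spin glass in Ref. [2]. Önder, Saberi and Moessner [3] then gave a general theory, closely related to that of Ref. [4]. They convert the two-point function into a variance profile $\mathcal V$ and obtain the spectrum from $\mathcal V$ by Wick contractions or by the Vector Dyson Equation. Order enters through a single zero mode. They present this as an approximation, and find that it describes their Monte Carlo bulk spectra at all temperatures. This raises the question of whether it can be improved to a theorem for all local Hamiltonians, perhaps after adding finitely many higher cumulants.

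Earlier rigorous work is encouraging. The Dyson equation holds for translation-invariant Gaussian entries with decaying correlations [5]. With a slightly different symmetrization, the covariance also determines the bulk for stationary functions of independent variables, however slowly correlations decay [6,7]. Non-semicircular laws have been obtained from Curie–Weiss spins [8] and from Markov chains [9], but there the dependence is already visible in the two-point function. Matrices with polynomial phases were studied in Ref. [10], and it is elementary that a randomized Fourier matrix has uncorrelated entries and a degenerate spectrum. Such matrices, however, are prescribed by hand. The difficulty is to make a fixed local Hamiltonian produce them against thermal noise.

We show that this can be done, with three consequences.

1. A ferromagnet in $d\ge5$ with an exactly flat profile has, at every small $T>0$, a bulk spectrum that depends on the prime factors of $L$ and has no thermodynamic limit (Theorem 1).
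2. The laws that can be approximated by flat-profile models in $d\geq 5$, along suitable sizes, are exactly the symmetric laws of variance at most one (Theorem 2). The models used here are anisotropic.
3. If the dimension may grow with $k$, no finite order $k$ of infinite-volume slice correlations determines the bulk (Theorem 3).

The ordered phases break a continuous multipole symmetry. Such breaking has been analyzed field-theoretically [11] and excluded rigorously in low dimensions [12,13]. Our proof that it occurs follows a strategy of Garban and Spencer [14], who build on group synchronization [15] and on an observation of Fröhlich: a good statistical estimator, combined with the inequality of Ref. [16], implies order in a clean model. What we add is an estimator for multipolar interactions, based on the infrared bound [17].

Section II fixes the setting, and Section III proves the order estimate. Sections IV–VI contain the three theorems. Section VII gives versions of Theorems 1 and 3 with full hypercubic symmetry.

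## II. Definition and Scope

We work on the torus $\mathbb Z_L^d$ with $L$ odd. Sites are written $(v,z)$, with $v=(x,y)\in\mathbb Z_L^2$, $z\in\mathbb Z_L^D$ and $D=d-2$. Each site carries finitely many angles, called rotors. Hamiltonians are translation invariant, with bounded finite-range interactions that depend on neither $L$ nor $T=1/\beta$. Brackets $\langle\cdot\rangle$ denote the Boltzmann average, including any auxiliary randomness.

The field $q$ is a bounded, translation-covariant, local function of the rotors, also independent of $L$ and $T$. Following Ref. [3], we restrict it to the slice $z=0$ and set
$$\mathcal M=\frac{q+q^\dagger}{\sqrt{2L}}.\tag{II.1}$$
The empirical spectral distribution of $\mathcal M$ is denoted $\mu_q$. The profile $\mathcal V$ is $1/L$ times the Fourier transform of the slice two-point function.

**Definition 1 (White Ensemble).** An ensemble is *white* if $q$ and $-q$ have the same law and $\langle q(v)\overline{q(v')}\rangle=\delta_{vv'}$ on the slice. If $q$ is complex, we also require $\langle q(v)q(v')\rangle=0$.

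A white ensemble has $\mathcal V\equiv1/L$. Both the Wick expansion and the Vector Dyson Equation then predict the semicircle law on $[-2,2]$.

We compare laws in the Wasserstein-1 distance $W$. We write $\|q\|^2=L^{-2}\sum_v|q(v)|^2$ and $e_L(t)=e^{2\pi it/L}$. The Hoffman–Wielandt inequality [18] gives
$$W(\mu_q,\mu_{q'})\le\sqrt2\,\|q-q'\|,\qquad \int\lambda^2\,d\mu_q\le2\|q\|^2.\tag{II.2}$$
Constants $C$ never depend on $L$ or $T$.

## III. Defining the Rotor Ensembles: Low-Temperature Order

### A. Stacked Rotor Ferromagnets

We identify a function $w$ on $\mathbb Z_L^2$ with the polynomial $\sum w(x,y)X^xY^y$, where $X^L=Y^L=1$. For integer-valued $w$, we put $w\cdot\theta_z=\sum_vw(v)\theta_{v,z}$ and $|w|_1=\sum_v|w(v)|$.

A *stencil* is a fixed polynomial with coefficients in $\{0,\pm1\}$. Its translates $X^xY^ya$ are called *checks*. We always take $L$ larger than the degrees of the stencils.

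**Definition 2 (Stacked Rotor Ferromagnet).** The model **SRF**$(a_1,\dots,a_r)$ has one rotor per site and Hamiltonian
$$H=-\sum_v\sum_{\langle z,z'\rangle}\cos(\theta_{v,z}-\theta_{v,z'})-\sum_z\sum_a\cos(a\cdot\theta_z),\tag{III.1}$$
where $a$ runs over all translates of the stencils $a_1,\dots,a_r$.

Without the second sum, the fibers $\theta_{v,\cdot}$ are independent $D$-dimensional XY models. For one such fiber, with expectation $\mathbb E$, define
$$M=L^{-D}\sum_ze^{i\theta_z}=|M|e^{it},\qquad \phi_z=e^{i\theta_z}-M,\qquad \Gamma(z)=\mathbb E\,\phi_0\overline{\phi_z}.$$
Let $\tau_L=L^{-2}$ for $D=3,4$, and $\tau_L=L^{-D}$ for $D\ge5$. Appendix A shows that, for $D\geq3$ and small $T$,
$$\mathbb E|e^{i\theta_z}-e^{it}|^2\le CT,\qquad L^{-D}\sum_z\Gamma(z)^2\le CT\tau_L,\qquad \Pr\left(|M|^2<\tfrac12\right)\le CT\tau_L.\tag{III.2}$$

### B. A Comparison Inequality

We recall the following inequality together with its short proof.

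**Lemma 1 (Messager, Miracle-Solé and Pfister [16]).** *Let $\langle\cdot\rangle_\omega$ be the average with weight $\exp[\beta\sum_b\cos(b\cdot\theta-\omega_b)]$, where $b$ runs over a finite list of integer vectors. For every integer vector $w$ and all phases $\omega,\psi$,*
$$\langle\cos(w\cdot\theta)\rangle_0\ge\langle\cos(w\cdot\theta-\psi)\rangle_\omega.$$

*Proof.* Write the difference as an integral over two copies $\theta,\theta'$. Substitute $\theta=\alpha-\alpha'$ and $\theta'=\alpha+\alpha'$, which preserves Haar measure. Then
$$\cos(b\cdot\theta)+\cos(b\cdot\theta'-\omega_b)=2\cos(b\cdot\alpha-\tfrac{\omega_b}2)\cos(b\cdot\alpha'-\tfrac{\omega_b}2),$$
$$\cos(w\cdot\theta)-\cos(w\cdot\theta'-\psi)=2\sin(w\cdot\alpha-\tfrac\psi2)\sin(w\cdot\alpha'-\tfrac\psi2).$$
After the exponential is expanded, every term is a nonnegative multiple of the square of a real integral. ∎

### C. $T\ll1$: The Order Estimate

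**Lemma 2.** *Consider an SRF model with $D\ge3$. If $w=\sum_ac_a\,a$ is a combination of checks with integer coefficients, then for all $T>0$,*
$$\big\langle|e^{iw\cdot\theta_0}-1|^2\big\rangle\le CT\Big(|w|_1^2+\tau_L\sum_ac_a^2\Big).\tag{III.3}$$

*Proof.* The left side is at most 4, so we may assume that $T$ is small.

*An estimation problem.* Draw $\theta$ from the model with independent fibers. For each check $a$ and each $z$, reveal
$$\omega_{a,z}=a\cdot\theta_z+\xi_{a,z}\pmod{2\pi},$$
where the $\xi_{a,z}$ are independent with density proportional to $e^{\beta\cos\xi}$. Let $\mathbb E$ refer to this experiment.

By Bayes' rule, the law of $\theta$ given $\omega$ is the Boltzmann measure of (III.1) with $a\cdot\theta_z$ replaced by $a\cdot\theta_z-\omega_{a,z}$. Apply Lemma 1 for each $\omega$ and average. For any integer vector $w$ on the full lattice and any function $\psi(\omega)$, this gives
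$$\big\langle|e^{iw\cdot\theta}-1|^2\big\rangle\le\mathbb E\,|e^{i(w\cdot\theta-\psi(\omega))}-1|^2.\tag{III.4}$$
It therefore suffices to estimate $w\cdot\theta_0$ well from $\omega$.

*Estimating one check.* Let $\Xi_a=L^{-D}\sum_ze^{i\omega_{a,z}}$ and $\kappa=\mathbb E\cos\xi\ge1-CT$. Independence of the noise gives
$$\mathbb E\,\Big|\Xi_a-\kappa L^{-D}\sum_ze^{ia\cdot\theta_z}\Big|^2=(1-\kappa^2)L^{-D}\le CT\tau_L.$$

Now $e^{ia\cdot\theta_z}$ is the product of $M_v+\phi_{v,z}$ over the support of $a$, with a factor conjugated wherever $a(v)=-1$. Expand this product and average over $z$. Terms with exactly one factor $\phi$ vanish, because $\sum_z\phi_{v,z}=0$. The fibers are independent and $|M_v|,|\Gamma|\le1$. Hence a term with $j\ge2$ factors $\phi$ has second moment at most $L^{-D}\sum_z|\Gamma(z)|^j\le CT\tau_L$. It follows that
$$\mathbb E\,\Big|\Xi_a-\kappa\,e^{ia\cdot t}\prod_{v\in\operatorname{supp}a}|M_v|\Big|^2\le CT\tau_L.$$

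Let $\delta_a\in(-\pi,\pi]$ equal $\arg\Xi_a-a\cdot t$ modulo $2\pi$. The angle between two nonzero complex numbers $\zeta,\zeta'$ is at most $\pi|\zeta-\zeta'|/|\zeta'|$. We use this when $|M_v|^2\ge\frac12$ throughout the support of $a$, and the last bound of (III.2) otherwise. The result is
$$\mathbb E\,\delta_a^2\le CT\tau_L.$$

*Summing the checks.* The symmetry $(\theta,\xi)\to(-\theta,-\xi)$ gives $\mathbb E\,\delta_a=0$, since $\delta_a=\pi$ has probability zero. Checks with disjoint supports have independent errors, and each check overlaps boundedly many others. Therefore
$$\mathbb E\Big(\sum_ac_a\delta_a\Big)^2\le CT\tau_L\sum_ac_a^2.$$
Choose $\psi=\sum_ac_a\arg\Xi_a$. Because the $c_a$ are integers, $\psi=w\cdot t+\sum_ac_a\delta_a$ modulo $2\pi$. Thus
$$|e^{i(w\cdot\theta_0-\psi)}-1|\le\sum_v|w(v)|\,|e^{i\theta_{v,0}}-e^{it_v}|+\Big|\sum_ac_a\delta_a\Big|.$$
The claim follows from (III.2) and (III.4). ∎

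## IV. Fourier Order and Its Spectrum

**Definition 3 (Fourier-Ordered Random Matrix).** The ensemble **FO**$(L,d)$ is given by $q=e^{i\theta}$ in the model SRF$(a_1,a_2)$, where
$$a_1=(X-1)(X^2-1),\qquad a_2=(Y-1)(Y^2-1).$$

Along each of the two slice directions, the interaction is $-\cos(\theta_x-\theta_{x+1}-\theta_{x+2}+\theta_{x+3})$. The energy is unchanged when $e^{i\theta}$ is multiplied by a *Fourier pattern*
$$\Phi(x,y)=\zeta\,e_L(mxy+bx+b'y),\qquad |\zeta|=1,\quad m,b,b'\in\mathbb Z_L.\tag{IV.1}$$
These patterns form a compact group. For an angle $\varphi$, let $\nu_\varphi$ put mass $\frac14$ at each of $\pm\sqrt2\cos\varphi$ and $\pm\sqrt2\sin\varphi$.

**Theorem 1.** *Let $d\ge5$, let $L\ge5$ be odd, and let $T>0$.*

*(i) The ensemble FO$(L,d)$ is white.*

*(ii) It can be coupled to a uniformly distributed Fourier pattern $\Phi$ so that $\langle\|q-\Phi\|^2\rangle\le CT$.*

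*(iii) If $L$ is prime, then $\langle W(\mu_q,\nu_\varphi)\rangle\le C(\sqrt T+1/L)$ for a random angle $\varphi$ that is uniform modulo $\pi/2$.*

*(iv) If $L$ is the product of the first $j$ odd primes, then $\limsup_{j\to\infty}\langle W(\mu_q,\delta_0)\rangle\le C\sqrt T$.*

*In particular, at every sufficiently small $T>0$ the mean spectrum has no limit as $L\to\infty$.*

Part (i) follows by averaging over $\zeta,b,b'$ in (IV.1). We prove the other parts in three steps.

### A. Rigidity of Rows and Columns

Let $w=(X^r-1)(X^s-1)$, with $r,s$ arbitrary. We claim that
$$w=c_1a_1+c_2a_2\quad\text{for integer-valued }c_1,c_2\text{ with }\sum_v\big(c_1(v)^2+c_2(v)^2\big)\le CL^2.\tag{IV.2}$$
Since $L$ is odd, $X^s-1$ is a multiple of $X^2-1$. So some integer solution $c^0$ exists, although it may be too large. We find a small real solution and then round it.

Let hats denote evaluation at $(X,Y)=(e^{ik_1},e^{ik_2})$, and put $\Omega=|\hat a_1|^2+|\hat a_2|^2$. We have $|\hat a_i|\ge2\sin^2k_i$. Doubling permutes the momenta of an odd torus, so
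$$\sum_{\mathbf k\ne0}\Omega^{-1}\le CL^4\sum_{\mathbf j\in\mathbb Z^2\setminus0}|\mathbf j|^{-4}\le CL^4.$$
Define $\hat c^{\,\mathbb R}_i=\overline{\hat a_i}\,\hat w/\Omega$ for $\mathbf k\ne0$, and set it to zero at $\mathbf k=0$. This is a real solution. As $|\hat w|\le4$, Parseval's identity bounds its sum of squares by $CL^2$.

The difference $h=c^0-c^{\mathbb R}$ satisfies $a_1h_1+a_2h_2=0$. Define a real mean-zero function $\chi$ by $\hat\chi=(\overline{\hat a_2}\hat h_1-\overline{\hat a_1}\hat h_2)/\Omega$ for $\mathbf k\neq0$. Then
$$h=(a_2\chi+\kappa_1,\,-a_1\chi+\kappa_2),$$
where $\kappa_1,\kappa_2$ are constant functions on the torus.

Replace $\chi,\kappa_1,\kappa_2$ by their pointwise integer parts. The resulting integer pair $h'$ still satisfies $a_1h_1'+a_2h_2'=0$, and its values differ from those of $h$ by at most 5. Thus $c=c^0-h'$ proves (IV.2).

Since $\tau_L\le L^{-2}$, Lemma 2 now gives
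$$\big\langle|e^{iw\cdot\theta_0}-1|^2\big\rangle\le CT.\tag{IV.3}$$
The same bound holds for translates of $w$, and with $X$ and $Y$ exchanged.

### B. From Rigidity to a Fourier Pattern

For a unimodular function $f$ on $\mathbb Z_L$, define its defect $\mathcal D(f)$ by
$$\mathcal D(f)^2=\operatorname{avg}_{x,r,s}\big|f(x+r+s)\overline{f(x+r)}\,\overline{f(x+s)}f(x)-1\big|^2.$$
In terms of normalized Fourier coefficients,
$$\mathcal D(f)^2=2-2\sum_j|\hat f_j|^4\ge2-2\max_j|\hat f_j|=\min_{|\zeta|=1,\;j}\operatorname{avg}_x|f(x)-\zeta e_L(jx)|^2.\tag{IV.4}$$

For unimodular $F$ on $\mathbb Z_L^2$, let $\mathcal D_x(F)$ be the root mean square of $\mathcal D(F(\cdot,y))$ over $y$, and define $\mathcal D_y(F)$ likewise. Replacing $F$ by $F'$ changes either quantity by at most $4\|F-F'\|$.

Put $\delta=\mathcal D_x(q)+\mathcal D_y(q)$. By (IV.3), $\langle\delta^2\rangle\le CT$. We show that $q$ lies within $C\delta$ of a Fourier pattern, for which we may assume that $\delta$ is small.

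By (IV.4), there is a function $F_1(x,y)=\zeta(y)e_L(j(y)x)$ with $\|q-F_1\|\le\delta$. Hence $\mathcal D_y(F_1)\le5\delta$. Whenever
$$j(y+r+s)-j(y+r)-j(y+s)+j(y)\ne0,$$
the average over $x$ of the corresponding term in $\mathcal D_y(F_1)^2$ equals 2. So this happens for at most a fraction $13\delta^2$ of the triples $(y,r,s)$. For some $y_0$, the map $r\mapsto j(y_0+r)-j(y_0)$ is therefore additive on all but a fraction $13\delta^2$ of pairs.

The Blum–Luby–Rubinfeld theorem [19] states that a map between finite groups which is additive on all but a fraction $\rho<1/6$ of pairs agrees with a homomorphism outside a fraction $2\rho$ of points. Thus $j(y)=my+b$ outside a fraction $26\delta^2$ of the values of $y$.

The function $F_2=\zeta(y)e_L((my+b)x)$ is then within $C\delta$ of $q$, so $\mathcal D(\zeta)=\mathcal D_y(F_2)\le C\delta$. Applying (IV.4) to $\zeta$ yields a Fourier pattern $\Phi$ with $\|q-\Phi\|\le C\delta$.

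Finally, multiply both $e^{i\theta}$ and $\Phi$ by the same independent uniform Fourier pattern. This preserves their distance and the law of $\theta$, and it makes $\Phi$ uniform. Part (ii) follows.

### C. The Spectrum of a Fourier Pattern

By (ii) and (II.2), $\langle W(\mu_q,\mu_\Phi)\rangle\le C\sqrt T$. It remains to compute $\mu_\Phi$, which we do as for the ordinary discrete Fourier transform [20].

Let $L$ be prime. With probability $1-1/L$ we have $m\ne0$, and then $U=\Phi/\sqrt L$ is unitary. With $s=-(b+b')/m$ in $\mathbb Z_L$,
$$U^2(x,x')=\zeta^2e_L(bx+b'x')\,\mathbf 1_{x+x'=s},\qquad U^4=\zeta^4e_L\big((b+b')s\big)I=:e^{4i\varphi}I.$$
The angle $\varphi$ is uniform modulo $\pi/2$ because $\zeta$ is uniform.

The traces of $U^{\pm1}$ are normalized Gauss sums, and $U^2$ has exactly one nonzero diagonal entry. So $U$, $U^2$ and $U^3$ all have traces of modulus one. Each of the four eigenvalues $i^je^{i\varphi}$ consequently has multiplicity $L/4+O(1)$. Since $\mathcal M=(U+U^{-1})/\sqrt2$, we obtain $W(\mu_\Phi,\nu_\varphi)\le C/L$. When $m=0$ we take $\varphi=\arg\zeta$, and the distance is bounded by (II.2). This proves (iii).

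For general $L$, let $g=\gcd(m,L)$. Then $\Phi$ has rank $L/g$, so at most a fraction $2/g$ of the eigenvalues of $\mathcal M$ are nonzero. By Cauchy–Schwarz and (II.2), $W(\mu_\Phi,\delta_0)\le2g^{-1/2}$. For squarefree $L$,
$$\langle g^{-1/2}\rangle=\prod_{p\mid L}\big(1-p^{-1}+p^{-3/2}\big).$$
This tends to zero along the sequence in (iv), because $\sum_p1/p$ diverges.

The last assertion follows because $\int|\lambda|\,d\nu_\varphi\ge1/\sqrt2$ and the second moments are uniformly bounded. ∎

When $g=1$, the two-dimensional Fourier transform of $\Phi$ has constant modulus. The ordering pattern then has no Bragg peak, even before averaging. It also has full rank, so it cannot be split off as an outlier in the way the zero mode is treated in Ref. [3].

## V. Prescribing the Bulk Spectrum

We now use the Fourier phase as a source of large unitary matrices, and shape the spectrum with a local filter.

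**Theorem 2.** *Let $d\ge5$ and $\varepsilon>0$, and let $\nu$ be a symmetric probability law on $\mathbb R$ with variance at most one. There are a translation-invariant finite-range Hamiltonian with four rotors per site, a bounded real local field $q$, a temperature $T_0>0$, and a set $\mathcal L$ of odd sizes with positive lower density, such that:*

*(i) the ensemble is white at every temperature and every sufficiently large odd $L$;*

*(ii) $\langle W(\mu_q,\nu)\rangle<\varepsilon$ for all $0<T<T_0$ and all $L\in\mathcal L$.*

*Conversely, if a sequence of white ensembles with $L\to\infty$ satisfies $\langle W(\mu_q,\nu)\rangle\to0$, then $\nu$ is symmetric with variance at most one.*

For the converse, note that the mean spectrum of a white ensemble is symmetric and has second moment at most $1+1/L$. Both properties pass to the limit. The rest of this section gives the construction.

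### A. A Random Filter

Fix a large integer $N$, and put $K=N^2$ and $n=4K+1$. Choose $\lambda_1,\dots,\lambda_K\ge0$ with
$$\frac1K\sum_i\lambda_i^2=1,\qquad W\Big(\frac1{2K}\sum_i(\delta_{\lambda_i}+\delta_{-\lambda_i}),\,\nu\Big)\to0\quad\text{as }N\to\infty.\tag{V.1}$$
To do so, average the quantile function of $|\lambda|$ under $\nu$ over $K$ equal intervals. By Jensen's inequality the mean square is at most one. Then raise the last value until it equals one, which costs at most $K^{-1/2}$ in $W$.

Split $\{1,\dots,2K\}$ into $2N$ *bands* of $N$ consecutive integers, and give each band an independent random sign. Let $I$ be the union of $N$ uniformly chosen signed bands, and let $J$ be the union of the others. Then $I,-I,J,-J$ partition the nonzero residues modulo $n$.

List $I$ and $J$ in independent random orders as $l_1,\dots,l_K$ and $l'_1,\dots,l'_K$. With independent random signs $\eta_i$, define
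$$A_u=\frac1{\sqrt K}\sum_i\eta_i\lambda_i\,e_n(l_iu_1-l_i'u_2),\qquad u\in\{0,\dots,n-1\}^2.\tag{V.2}$$

Each $(l_i,l_i')$ is uniform on the pairs whose absolute values lie in different bands. These make up a fraction $1-\rho$ of $\mathbb Z_n^2$, where $\rho=O(1/N)$. With probability $\rho$, we replace (V.2) by $A_u=e_n(lu_1-l'u_2)$, with $(l,l')$ uniform on the remaining pairs. We call this case *exceptional*. By orthogonality of characters,
$$\mathbb E\,A_u\overline{A_{u'}}=\delta_{uu'},\qquad\text{and always}\quad\sum_u|A_u|^2=n^2.\tag{V.3}$$
Since $A$ takes finitely many values, we can realize it as a step function $A(\gamma)$ of a uniform angle $\gamma$.

### B. The Ensemble and Its Variance Profile

**Definition 4 (Filtered Fourier-Ordered Random Matrix).** The ensemble **FFO**$(L,d,A)$ has four decoupled rotor fields:

- $\theta$ is the field of Definition 3.
- $\gamma$ is a nearest-neighbor XY ferromagnet on $\mathbb Z_L^d$.
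- $\alpha$ is the same as $\gamma$, except that its bonds in the $x$ direction have energy $-\cos(\alpha_{x+1}-\alpha_x-2\pi/n)$.
- $\alpha'$ has this twist in the $y$ direction instead.

With $\chi$ the indicator function of the arc $[0,2\pi/n)$, the field in each slice is
$$q(v)=\sqrt2\,\operatorname{Re}\sum_u\chi(\alpha_{v-u})\,\chi(\alpha'_{v-u})\,A_u(\gamma_{v-u})\,e^{i\theta_{v-u}}.\tag{V.4}$$

By Theorem 1(i), only terms with $v-u=v'-u'$ contribute to $\langle q(v)q(v')\rangle$. These terms involve $\alpha,\alpha',\gamma$ at a single site, where the three angles are independent and uniform at every temperature. Hence (V.3) gives
$$\langle q(v)q(v')\rangle=\sum_{u,u':\;v-u=v'-u'}n^{-2}\delta_{uu'}=\delta_{vv'}.$$
The shift $\theta\to\theta+\pi$ reverses the sign of $q$. This proves (i).

### C. $T\ll1$: The Ordered Configuration

Take
$$\mathcal L=\Big\{nP:\ P>1,\ \sum_{p\mid P}\frac1p<\frac1n\Big\},$$
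where $p$ runs over primes. All prime factors of such a $P$ exceed $n$.

The integers with no prime factor up to $2n$ have positive density. Among them, the mean of $\sum_{p\mid P}1/p$ is $\sum_{p>2n}p^{-2}<1/(2n)$. By Markov's inequality, $\mathcal L$ has positive lower density.

Let $L=nP\in\mathcal L$. Since $n$ divides $L$, the fields $\alpha-2\pi x/n$, $\alpha'-2\pi y/n$ and $\gamma$ are ordinary XY models. Let $q^*$ be obtained from (V.4) by replacing each of these three fields by the direction of its total magnetization, and $e^{i\theta}$ by $\Phi$.

By (III.2) in dimension $d$, each of the three replacements moves an angle by $O(T)$ in mean square. The new angle is uniform. A step function changes value only if the angle moves by more than $T^{1/3}$, or if the new angle lies within $T^{1/3}$ of a jump. Together with Theorem 1(ii), this gives, for small $T$,
$$\langle\|q-q^*\|^2\rangle\le C_AT^{1/3},\tag{V.5}$$
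where $C_A$ depends on the filter but not on $L$.

In $q^*$, the two factors $\chi$ select residue classes $x_0$ and $y_0$ modulo $n$. For $0\le x',y'<P$,
$$q^*(x_0+nx'+u_1,\;y_0+ny'+u_2)=\sqrt{2P}\,\operatorname{Re}\big[U(x',y')A_u\big],$$
where $U(x',y')=P^{-1/2}\Phi(x_0+nx',y_0+ny')$. Up to row and column phases, $U$ equals $P^{-1/2}e_P(mnx'y')$. It is therefore unitary when $\gcd(m,P)=1$.

The probability that $\gcd(m,P)>1$ or that $A$ is exceptional is $O(1/N)$. Since $\|q^*\|^2\le2$ in all cases, (II.2) gives $W(\mu_{q^*},\nu)\le3$ on this event. From now on we work on its complement.

### D. Computing the Spectrum

Let $r_{l,x'}\in\mathbb C^L$ be the unit vector $n^{-1/2}e_n(lu)$, $0\le u<n$, placed on the block that starts at $x_0+nx'$. Define $s_{l,y'}$ in the same way on the block that starts at $y_0+ny'$. Each family is an orthonormal basis, and complex conjugation sends $l$ to $-l$.

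The matrix built from $q^*$ is $B+B^\dagger$, where
$$B=\frac{q^*}{\sqrt{2L}}=\sqrt{\frac n{n-1}}\sum_i\eta_i\lambda_i\,(E_i+\overline{E_i}),\qquad E_i=\sum_{x',y'}U(x',y')\,r_{l_i,x'}\,s_{l_i',y'}^\dagger.$$
The $2K$ matrices $E_i,\overline{E_i}$ are partial isometries of rank $P$, with mutually orthogonal ranges and mutually orthogonal initial spaces. So $B$ has singular values $\sqrt{n/(n-1)}\,\lambda_i$, each repeated $2P$ times, and the rest are zero. In particular, $\|B\|_{\rm HS}^2=L/2$.

Let $\tilde\nu$ put mass $2/n$ at each of $\pm\sqrt{n/(n-1)}\,\lambda_i$ and mass $1/n$ at zero. By (V.1), $W(\tilde\nu,\nu)\to0$ as $N\to\infty$.

If $B^2$ were zero, $B+B^\dagger$ would have spectral distribution exactly $\tilde\nu$. This holds when $x_0=y_0$, but translation invariance makes the offsets random. The bands were introduced to make it approximately true for all offsets.

Let $\Pi$ project onto the span of the $r_{l,x'}$ with $l\in\pm I$, and let $\Pi'$ project onto the span of the $s_{l',y'}$ with $l'\in\pm J$. Then $B=\Pi B\Pi'$. Each row block meets at most two column blocks, each in an interval. Summing a geometric series gives
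$$|r_{l,x'}^\dagger\,s_{l',y'}|\le\frac1{2\operatorname{dist}(l-l',n\mathbb Z)}.$$

Here $l'$ lies outside the signed band that contains $l$. If $l$ is at distance $h$ from the complement of that band, the squared overlaps sum over $l'$ and $y'$ to at most $2/h$. Summing over $l$, over the $2N$ signed bands in $\pm I$, and over $x'$, we get
$$\|\Pi'\Pi\|_{\rm HS}^2\le CPN\log N\le CL\,\frac{\log N}N,$$
with an absolute constant $C$.

The matrix $B'=(1-\Pi')B$ satisfies $B'^2=0$. Hence the nonzero eigenvalues of $B'+B'^\dagger$ are plus and minus the nonzero singular values of $B'$. In trace norm,
$$\|B-B'\|_{\rm tr}=\|\Pi'\Pi B\|_{\rm tr}\le\|\Pi'\Pi\|_{\rm HS}\|B\|_{\rm HS}\le CL\sqrt{\frac{\log N}N}.$$

The Lidskii–Mirsky inequalities [18] bound the $\ell^1$ distance between the ordered eigenvalues of two Hermitian matrices by the trace norm of their difference. The same holds for the singular values of arbitrary matrices. Applying both gives
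$$W(\mu_{q^*},\tilde\nu)\le\frac4L\|B-B'\|_{\rm tr}\le C\sqrt{\frac{\log N}N}.$$
Adding the excluded event and (V.5), we conclude that, uniformly in $L\in\mathcal L$,
$$\langle W(\mu_q,\nu)\rangle\le W(\tilde\nu,\nu)+C\sqrt{\frac{\log N}N}+C_A'T^{1/6}.$$
Choosing first $N$ and then $T_0$ proves (ii). ∎

For example, the spectrum can concentrate near $\pm1$, or near any fixed symmetric law with power-law tails and variance at most one. In each case the covariance of the matrix entries is exactly that of the Gaussian orthogonal ensemble.

## VI. Higher-Order Correlations

Ref. [3] attributes deviations from its predictions to omitted higher cumulants. One might hope that finitely many of these, computed in infinite volume, would repair the theory. The next ensemble rules this out in general. It uses the classical fact that random polynomials give limited independence [21].

**Definition 5 (Polynomial-Ordered Random Matrix).** Let $k\ge2$, let $p>k$ be prime, and set $d=2k+3$. The ensemble **PO**$(L,k,p)$ has four decoupled fields:

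- $\theta$ is the field of Definition 3.
- $\sigma$ follows SRF$(Y-1)$.
- $\sigma'$ follows SRF$(X-1)$.
- $\rho$ follows SRF$(b_0,\dots,b_k)$, where
$$b_j=\prod_{0\le i<j}(X^{2^i}-1)\prod_{0\le i<k-j}(Y^{2^i}-1).$$

The field is $q=\sqrt2\cos\Theta$, with $\Theta=\theta+p\rho+\sigma+\sigma'$.

The $b_j$ are stencils by uniqueness of binary expansions. At $T=\infty$ the entries $q(v)$ are independent, and the spectrum is asymptotically semicircular. The law that appears at low temperature is the rescaled Kesten–McKay law
$$d\nu_{\rm KM}=\frac{2\sqrt{3-\lambda^2}}{\pi(4-\lambda^2)}\,d\lambda,\qquad|\lambda|\le\sqrt3.\tag{VI.1}$$

**Theorem 3.** *Let $L=p^s>2^k$.*

*(i) At every temperature, PO$(L,k,p)$ is white. If $j\le k$ and the points $v_1,\dots,v_j$ lie in a square of side $\ell\geq1$ with $pk\ell^{k-1}<L$, then $\langle q(v_1)\cdots q(v_j)\rangle$ equals its value at $T=\infty$.*

*(ii) The spectrum satisfies*
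$$\limsup_{T\to0}\;\limsup_{s\to\infty}\;\langle W(\mu_q,\nu_{\rm KM})\rangle\le\frac3p.$$

Since $p$ may be taken large, the distance can be made arbitrarily small at a fixed positive temperature.

*Proof of (i).* Whiteness follows from the symmetry (IV.1) of $\theta$.

Expand the product of cosines into terms $e^{iw\cdot\Theta}$ with $|w|_1\le k$. The terms with $w=0$ give the value at $T=\infty$.

If $w\ne0$, choose $v$ with $w(v)\ne0$. For each other point $u$ in the support of $w$, choose one of the factors $x-u_1$ and $y-u_2$ that does not vanish at $v$. The product $R$ of these factors has degree less than $k$. Each $b_j$ is a $k$-fold difference, so $\rho\to\rho+2\pi R/L$ is a symmetry.

This symmetry multiplies $e^{iw\cdot\Theta}$ by $e_L(p\,w(v)R(v))$. That factor differs from 1, because $0<|p\,w(v)R(v)|\le pk\ell^{k-1}<L$. Hence the term has mean zero.

*Proof of (ii).* We first identify the ordered configurations. Here $D=2k+1\geq5$, so $\tau_L=L^{-2k-1}$.

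*The fields $\sigma$ and $\sigma'$.* The polynomial $X^x(Y^y-1)$ is a sum of fewer than $L$ distinct translates of $Y-1$. By Lemma 2, $e^{i\sigma(x,y)}$ differs from $\Lambda_x:=e^{i\sigma(x,0)}$ by $O(T)$ in mean square. Likewise, $e^{i\sigma'(x,y)}$ is close to $\Lambda'_y:=e^{i\sigma'(0,y)}$. Adding any function of $x$ to $\sigma$, or of $y$ to $\sigma'$, is a symmetry. So all the phases $\Lambda_x,\Lambda'_y$ are independent and uniform.

*The field $\rho$.* Consider $w=\prod_{i=1}^k(X^{r_i}Y^{t_i}-1)$. Expand each factor as $Y^{t_i}(X^{r_i}-1)+(Y^{t_i}-1)$. Since $L$ is odd, for any $r$ and $i$ the polynomial $X^r-1$ equals $X^{2^i}-1$ times a sum of fewer than $L$ monomials. The same holds for $Y$. Thus $w$ is an integer combination of checks with $\sum_a|c_a|\le(2L)^k$.

Lemma 2 now gives $\langle|e^{iw\cdot\rho}-1|^2\rangle\le C_kT$. Averaging over $r_i$, $t_i$ and translations, we obtain
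$$\big\langle1-\|e^{i\rho}\|_{U^k}^{2^k}\big\rangle\le C_kT,$$
where $U^k$ is the Gowers norm on $\mathbb Z_L^2$.

We use Theorem 1.1 of Eisner and Tao [22]. It states that if $|f|\le1$ on a compact abelian group and $\|f\|_{U^k}\ge1-\epsilon$, then $\|f-e^{2\pi iQ}\|_{L^1}=o(1)$ for some $\mathbb R/\mathbb Z$-valued map $Q$ whose $k$-fold differences all vanish. The error tends to zero with $\epsilon$ at a rate that depends only on $k$. By Markov's inequality, we get a random such $Q$ with $\langle\|e^{i\rho}-e^{2\pi iQ}\|^2\rangle\to0$ as $T\to0$, uniformly in $L$.

Any such $Q$ is a constant plus $R/L$, with $R\in\mathbb Z[x,y]$. To see this, suppose that $Q$ has degree $j$, where $1\le j<k$. Its differences $\Delta_x^a\Delta_y^bQ$ with $a+b=j$ are constants, and summing over a period shows that they are multiples of $1/L$. Since $p>k$, the number $a!\,b!$ is invertible modulo $L$. Subtracting suitable integer multiples of $x^ay^b/L$ therefore lowers the degree, and we conclude by induction.

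*The ordered matrix.* Combine these facts with Theorem 1(ii). Up to a mean-square error that vanishes as $T\to0$, uniformly in $L$, we may replace $e^{i\Theta(x,y)}$ by
$$\Lambda_x\Psi(x,y)\Lambda'_y,\qquad \Psi(x,y)=\zeta\,e_L\big(mxy+bx+b'y+pR(x,y)\big).\tag{VI.2}$$
Here $m$ is uniform, and $\Psi$ is independent of $\Lambda$ and $\Lambda'$. The event $p\mid m$ has probability $1/p$. By (II.2), it contributes at most $3/p$ to the mean distance.

Suppose that $p\nmid m$. For $x\ne x'$, write $R(x,y)-R(x',y)=(x-x')R_1(y)$ with $R_1\in\mathbb Z[y]$. The map $y\mapsto my+pR_1(y)$ permutes $\mathbb Z_L$, because the difference of its values at $y$ and $y'$ is $y-y'$ times a unit. Hence distinct rows of $\Psi$ are orthogonal.

It follows that $U=L^{-1/2}\Lambda\Psi\Lambda'$ is unitary, where $\Lambda$ and $\Lambda'$ are now read as diagonal matrices. The corresponding matrix (II.1) is
$$\mathcal M=\tfrac12\big(U+U^{-1}+\overline U+\overline U{}^{-1}\big).$$

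*Its moments.* We use a counting argument of the kind known for randomized Hadamard matrices [23]. The four letters $U,U^{-1},\overline U,\overline U{}^{-1}$ have left and right diagonal factors
$$(\Lambda,\Lambda'),\quad(\overline{\Lambda'},\overline\Lambda),\quad(\overline\Lambda,\overline{\Lambda'}),\quad(\Lambda',\Lambda).$$
The factors between two adjacent letters cancel only if the letters are mutually inverse. Otherwise they form a diagonal matrix whose entries have mean zero.

Take a cyclically reduced word of length $j\ge1$. Expand the squared modulus of its trace as a sum over $2j$ indices, and average over $\Lambda$ and $\Lambda'$. A term survives only if every index value occurs at least twice. There are at most $C_jL^j$ such terms, each of modulus at most $L^{-j}$. So the normalized trace is $O(1/L)$ in $L^2$, uniformly in $\Psi$.

Every nontrivial element of the free group on two generators is conjugate to such a word. Thus $L^{-1}\operatorname{Tr}\mathcal M^r$ converges to $2^{-r}$ times the number of closed walks of length $r$ from the root of the 4-regular tree. By Kesten's formula [24], these are the moments of (VI.1). Since the spectrum of $\mathcal M$ lies in $[-2,2]$, the mean $W$ distance to $\nu_{\rm KM}$ tends to zero. ∎

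The law (VI.1) has variance 1 and fourth moment $7/4$. A solution of the Vector Dyson Equation has second moment equal to the mean row sum of $\mathcal V$, and fourth moment equal to twice the mean squared row sum. With variance 1, its fourth moment is therefore at least 2. Hence no variance profile at all produces (VI.1).

Some restriction on distances in part (i) is unavoidable. If all correlations up to order six were those of independent spins across the whole slice, the mean spectrum would have a bounded sixth moment and a fourth moment tending to 2. It could then not be arbitrarily close to $\nu_{\rm KM}$.

## VII. Extensions of the Framework

Ref. [3] assumes the full point-group symmetry of the hypercubic lattice, whereas our Hamiltonians single out the slice directions. For two of the three constructions, this difference can be removed.

For each element of the point group, take an independent copy of the model with the lattice transformed by that element. In the definition of $q$, replace the phase ($\theta$ in Section IV, $\Theta$ in Section VI) by the sum of the phases of all copies. The point group acts by moving sites and permuting copies. The total Hamiltonian is invariant, and $q$ is a scalar.

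**Proposition 4.** *The conclusions of Theorems 1 and 3 hold for these symmetrized models.*

*Proof.* The statements about correlations use only symmetries of the untransformed copy, so they persist.

For the remaining statements, apply (III.4) with $\psi=0$, together with (III.2). For every SRF field, this gives
$$\big\langle|e^{i\theta_{v,z}}-e^{i\theta_{v,0}}|^2\big\rangle\le CT.$$
Each copy is therefore close, in mean square over the whole lattice, to its ordered pattern extended constantly in its transverse directions. By translation invariance, we may place the slice at an independent uniform position. The same closeness then holds on the slice.

On the slice, a transformed Fourier pattern restricts to a Fourier pattern. A transformed pattern of the form (VI.2) restricts to one of the same form. Multiplying by the independent untransformed copy makes the total Fourier pattern uniform. In the setting of Theorem 3, it also makes the total $\Lambda,\Lambda'$ uniform and independent of $\Psi$. The spectral computations then apply unchanged. ∎

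We do not claim such a version of Theorem 2, whose filter is tied to one coordinate plane.

## VIII. Outlook

Locality, translation invariance and positive temperature do not suffice to make the bulk spectrum a function of the variance profile. In $d\ge5$, a flat profile constrains the spectrum only through its second moment, in the approximate sense of Theorem 2. Any general justification of the Vector Dyson Equation must therefore use further information about the state, such as the representation by independent variables assumed in Refs. [6,7]. None of this conflicts with the agreement found in Ref. [3] for the Ising and Edwards–Anderson models.

The examples also support the original motivation for spectral observables. In Theorem 1, one low-temperature snapshot reveals through its spectrum an order that the slice two-point function misses at every temperature and every size.

The main open question concerns low dimensions. A harmonic estimate, which we have not made rigorous, suggests that the Fourier phase survives in $d=4$ and is destroyed by logarithmic fluctuations in $d=3$. We do not know whether another mechanism yields Theorem 2 in two or three dimensions, or for fields that take only the values $\pm1$.

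## References

[1] A. A. Saberi, S. Saber and R. Moessner, Phys. Rev. B **110**, L180102 (2024).

[2] Y. Önder, A. A. Saberi and R. Moessner, Phys. Rev. Lett. **136**, 087103 (2026).

[3] Y. Önder, A. A. Saberi and R. Moessner, *Random matrix spectra from Boltzmann-weighted lattice ensembles*, arXiv:2605.21254.

[4] A. A. Saberi and R. Moessner, *Long-range correlated random matrices*, arXiv:2604.22447.

[5] O. H. Ajanki, L. Erdős and T. Krüger, J. Stat. Phys. **163**, 280 (2016).

[6] M. Banna, F. Merlevède and M. Peligrad, Stochastic Process. Appl. **125**, 2700 (2015).

[7] C. Peligrad and M. Peligrad, Random Matrices Theory Appl. **5**, 1650003 (2016); erratum **7**, 1792001 (2018).

[8] O. Friesen and M. Löwe, *A phase transition for the limiting spectral density of random matrices*, arXiv:1205.6640.

[9] M. Löwe and K. Schubert, *On the limiting spectral density of random matrices filled with stochastic processes*, arXiv:1512.02498.

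[10] A. Adhikari, M. Lemm and H.-T. Yau, *Global eigenvalue distribution of matrices defined by the skew-shift*, arXiv:1903.11514.

[11] C. Stahl, E. Lake and R. Nandkishore, *Spontaneous breaking of multipole symmetries*, arXiv:2111.08041.

[12] A. Kapustin and L. Spodyneiko, *Hohenberg–Mermin–Wagner-type theorems and dipole symmetry*, arXiv:2208.09056.

[13] T. Feistl, S. Schraven and S. Warzel, *Mermin–Wagner theorems for quantum systems with multipole symmetries*, arXiv:2601.23078.

[14] C. Garban and T. Spencer, *Continuous symmetry breaking along the Nishimori line*, arXiv:2109.01617.

[15] E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava, Math. Stat. Learn. **1**, 227 (2018).

[16] A. Messager, S. Miracle-Solé and C. Pfister, Commun. Math. Phys. **58**, 19 (1978).

[17] J. Fröhlich, B. Simon and T. Spencer, Commun. Math. Phys. **50**, 79 (1976).

[18] R. Bhatia, *Matrix Analysis* (Springer, 1997).

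[19] M. Blum, M. Luby and R. Rubinfeld, J. Comput. Syst. Sci. **47**, 549 (1993). For these constants, see O. Goldreich, *Introduction to Property Testing* (Cambridge, 2017), Ch. 2.

[20] J. H. McClellan and T. W. Parks, IEEE Trans. Audio Electroacoust. **20**, 66 (1972).

[21] A. Joffe, Ann. Probab. **2**, 161 (1974).

[22] T. Eisner and T. Tao, *Large values of the Gowers–Host–Kra seminorms*, arXiv:1012.3509.

[23] G. W. Anderson and B. Farrell, *Asymptotically liberating sequences of random unitary matrices*, arXiv:1302.5688.

[24] H. Kesten, Trans. Amer. Math. Soc. **92**, 336 (1959).

## Appendix A: Infrared Bounds on Odd Tori

Gaussian domination [17] is usually stated for even $L$. We check that the standard proof covers odd $L$, and then derive (III.2).

Regard $S_z=e^{i\theta_z}$ as a vector in $\mathbb R^2$. For $h:\mathbb Z_L^D\to\mathbb R^2$, let
$$Z(h)=\int\exp\Big[-\frac\beta2\sum_{\langle z,z'\rangle}|S_z+h_z-S_{z'}-h_{z'}|^2\Big]\,d\theta.$$
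This function is continuous, depends only on $\nabla h$, and tends to zero as $\nabla h\to\infty$. So it has a maximizer. Choose one with the smallest number $\mathcal N(h)$ of bonds on which $\nabla h\ne0$.

Suppose that such a bond exists, and reflect through its midplane. Since $L$ is odd, the reflection cuts one layer of bonds and fixes one plane of sites. Let $h^\pm$ be the reflection-symmetric fields that agree with $h$ on the fixed plane and on one of the two sides.

The Gaussian kernel across the cut is positive definite. Apply Cauchy–Schwarz first with the spins of the fixed plane held constant, and then in the integral over those spins. This gives $Z(h)^2\le Z(h^+)Z(h^-)$, so both $h^\pm$ are maximizers. But $\mathcal N(h^+)+\mathcal N(h^-)<2\mathcal N(h)$, a contradiction. Hence $Z(h)\le Z(0)$ for all $h$.

Equivalently, for every $f:\mathbb Z_L^D\to\mathbb R^2$,
$$\mathbb E\,e^{(f,\phi)}\le e^{T(f,\mathcal Gf)/2}.\tag{A.1}$$
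Here $\mathcal G$ vanishes on constants and has eigenvalue $1/E_{\mathbf k}$ at each momentum $\mathbf k\ne0$, with $E_{\mathbf k}=2\sum_\mu(1-\cos k_\mu)$. For $D\ge3$,
$$L^{-D}\sum_{\mathbf k\ne0}E_{\mathbf k}^{-1}\le C,\qquad L^{-2D}\sum_{\mathbf k\ne0}E_{\mathbf k}^{-2}\le C\tau_L.\tag{A.2}$$

The function $\Gamma$ is real, by the symmetry $\theta\to-\theta$, and $\hat\Gamma(0)=0$. Expanding (A.1) to second order gives $0\le\hat\Gamma(\mathbf k)\le2T/E_{\mathbf k}$ for $\mathbf k\neq0$. By (A.2) and Parseval's identity,
$$\Gamma(0)\le CT,\qquad L^{-D}\sum_z\Gamma(z)^2\le CT^2\tau_L.$$
Since $|e^{it}-M|=1-|M|\le|\phi_z|$, we also have $\mathbb E|e^{i\theta_z}-e^{it}|^2\le4\Gamma(0)$. This proves the first two bounds in (III.2).

For the third, choose $\lambda$ with $\lambda T=\frac12\min_{\mathbf k\ne0}E_{\mathbf k}$, which is of order $L^{-2}$. Put $f=\sqrt\lambda\,g$ in (A.1) and average over a standard Gaussian vector $g$. This gives
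$$\mathbb E\exp\Big[\frac\lambda2\sum_z|\phi_z|^2\Big]\le\prod_{\mathbf k\ne0}\Big(1-\frac{\lambda T}{E_{\mathbf k}}\Big)^{-1}\le e^{C\lambda TL^D}.$$
We have $\sum_z|\phi_z|^2=L^D(1-|M|^2)$. For small $T$, Markov's inequality therefore yields
$$\Pr\left(|M|^2<\tfrac12\right)\le e^{-\lambda L^D(1/4-CT)}\le e^{-L^{D-2}/(CT)}\le CT\tau_L.$$
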